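\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tK}{\widetilde K}
\newcommand{\tN}{\widetilde N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Convergent certificates for low-dimensional structure in probability measures via a hierarchy of logarithmic Sobolev inequalities}
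\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based dimension reduction approximates a target measure by modifying a Gaussian reference along a few directions. Li, Cui, Li, Marzouk and Zahm bounded the resulting Kullback--Leibler (KL) error from both sides with dimensional logarithmic Sobolev inequalities. We close the gap between their bounds. Weighting the Fisher information matrix by polynomials of degree $n$ and solving a matrix Riccati equation gives a decreasing sequence of majorants, of which theirs is the case $n=0$. We pair it with an increasing sequence of minorants. Both are computed from two moment matrices that do not depend on the chosen directions, and neither involves a normalizing constant. After an explicit cutoff, the bounds converge to the exact KL error, uniformly over all subspaces, for every smooth positive target with finite second moment and Fisher information. For bounded perturbations of strongly log-concave targets with bounded Hessian, no cutoff is needed, and the gap is at most a dimension-free constant times the variance of the Hessian divided by $n+1$. This order in $n$ is sharp for the hierarchy.
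\end{abstract}

\section{Introduction}

A probability measure $\pi$ on $\R^d$ is much easier to sample when it departs from a simple reference measure $\mu$ along only a few directions. This is common in Bayesian inverse problems, where $\mu$ is the prior and the data constrain few combinations of the parameters. We take $\mu=\mathcal N(0,I_d)$, write $\dd\pi\propto\ell\,\dd\mu$, and consider approximations
\[
\dd\widetilde\pi(x)\propto \ell_r(U_r^\top x)\,\dd\mu(x),
\]
where the features $U_r\in\R^{d\times r}$ have orthonormal columns. The quality of the features is measured by
\begin{equation}\label{eq:error}
\Err(U_r)=\min_{\ell_r:\R^r\to\R_+}D_\KL(\pi\,\|\,\widetilde\pi).
\end{equation}

Evaluating \eqref{eq:error} requires a marginal density of $\pi$ for each candidate $U_r$. Zahm et al.~\cite{ZCLSM} used the logarithmic Sobolev inequality (LSI) to replace $\Err$ by a quadratic majorant, which is computed from samples of $X\sim\pi$ and $\nabla\ln\ell(X)$. Li, Cui, Li, Marzouk and Zahm~\cite{LCLMZ} then used the dimensional LSI~\cite{Dembo,BL06} to prove the sharper bounds
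\begin{equation}\label{eq:introsource}
\J_\KL^\uparrow(U_r)\le\Err(U_r)\le\J_\KL^\downarrow(U_r),
\end{equation}
recalled in Theorem~\ref{thm:source}. These depend on the mean, second moment matrix and Fisher information matrix of $\pi$, and the majorant is exact for Gaussian targets. For other targets \eqref{eq:introsource} generally leaves a gap that further computation does not reduce.

Recent certificates rest on the same functional inequalities. Doumbouya, Vidard and Zahm~\cite{DVZ} apply the dimensional LSI to experimental design, with equality in the linear Gaussian case. Chen and van Leeuwen~\cite{CvL} bound the subspace error in density estimation by the LSI, and report that it overestimates this error by a factor between $1.64$ and $1.98$ in their examples. Other refinements of the LSI treat non-Gaussian references~\cite{BGG}, or require a Stein kernel of the target~\cite{LNP}. Nested Monte Carlo bounds such as those of~\cite{Foster} do converge, but here they would require new likelihood evaluations for each $U_r$. We ask whether moments of $X$ and $\nabla\ln\ell(X)$, computed once, can certify $\Err(U_r)$ to any accuracy for all $U_r$ simultaneously.

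We answer this question affirmatively. Theorem~\ref{thm:main} provides bounds indexed by a polynomial degree $n$ such that
\begin{equation}\label{eq:intromain}
\J_\KL^\uparrow\le\J_0^\uparrow\le\J_1^\uparrow\le\cdots\le\Err\le\cdots\le\J_1^\downarrow\le\J_0^\downarrow=\J_\KL^\downarrow .
\end{equation}
They are valid whenever the moments involved are finite, and they are evaluated by solving ordinary differential equations whose size is polynomial in $d$ for fixed $n$. Trigonometric weights may replace the polynomials. They need no assumption beyond those of~\cite{LCLMZ}, and a single frequency strictly improves $\J_\KL^\downarrow(U_r)$ unless that bound is already exact.

Theorem~\ref{thm:convergence} shows that, after an explicit cutoff, the gap closes uniformly in $U_r$ for every smooth positive target with finite second moment and Fisher information. Theorem~\ref{thm:rate} gives a rate. For instance, if the Hessian of the negative log-density lies within a factor $\kappa$ of its mean, then
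\begin{equation}\label{eq:introrate}
\J_n^\downarrow(U_r)-\J_n^\uparrow(U_r)\le\frac{2\kappa^9}{n+1}\,\V(U_r),
\end{equation}
where $\V(U_r)$ is a normalized variance of $\nabla^2\ln\ell$ along the discarded directions. Minimizing $\J_n^\downarrow$ therefore yields features whose true error is within $O(1/n)$ of the optimum. Proposition~\ref{prop:sharp} shows that the order in \eqref{eq:introrate} cannot be improved.

The main new ingredient is the majorant. Entropy is an integral of Fisher information along the heat flow, and projecting the score onto a finite-dimensional space bounds this information from \emph{below}. Alghamdi and Calmon~\cite{AC} obtained convergent entropy bounds in this way, in the equivalent language of polynomial denoising; see also~\cite{BRT}. Our minorants are a conditional version of their construction. A certificate of accuracy needs a bound from \emph{above}, which projection does not give, as noted in~\cite[\S3.2]{DVZ}. We obtain one from a Riccati equation for weighted Fisher information matrices. Without weights, it reduces to the differential inequality behind Costa's theorem~\cite{Costa}, whose matrix form was used by Eldan, Lehec and Shenfeld~\cite{ELS} and by Eskenazis and Shenfeld~\cite{ES}. With weights, it is an equation of the type studied by Wonham~\cite{Wonham}, and we analyze it through stochastic control. The rate also uses a recent approximation theorem of Bizeul and Klartag~\cite{BK}.

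Like \eqref{eq:introsource}, our results concern exact moments. We do not study their sampling error, or the cost of minimizing the majorants over $U_r$.

\subsection{Notations}
We call $\pi$ \emph{regular} if it has a density $p\in C^1(\R^d)$ for which
\[
M(\pi)=\E_\pi[XX^\top]\qquad\text{and}\qquad H(\pi)=\E_\pi[\nabla\ln p\,\nabla\ln p^\top]
\]
are finite. Then $H(\pi)\succ0$, since $p$ cannot be constant along all lines of a given direction. Note that $\nabla\ln p(x)=\nabla\ln\ell(x)-x$. The covariance is $C(\pi)$, and we omit the argument $\pi$ when no confusion arises. Throughout, $0\le r<d$, $k=d-r$, and $[U_r,U_\perp]$ is an orthogonal matrix. Differential entropy is denoted by $h$, and $\Pol_n$ is the space of polynomials on $\R^d$ of degree at most $n$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_\Fr$ for the Frobenius norm. For a symmetric matrix $G$ we set $G(q,a)=q^\top Ga$ and $G[q]=G(q,q)$.

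\section{Dimension Reduction with the KL Divergence}

\subsection{Certifiable bounds using the dimensional LSI}

The minimum in \eqref{eq:error} is attained when $U_r^\top X$ has the same law under $\widetilde\pi$ and $\pi$~\cite{ZCLSM}. By the chain rule for the KL divergence,
\begin{equation}\label{eq:chain}
\Err(U_r)=\tfrac12\tr(U_\perp^\top MU_\perp)+\tfrac k2\ln(2\pi)-h(U_\perp^\top X\mid U_r^\top X).
\end{equation}
The result that we improve is the following.

\begin{theorem}[Theorem 2.4 in~\cite{LCLMZ}]\label{thm:source}
The bounds \eqref{eq:introsource} hold with
\begin{align*}
\J_\KL^\downarrow(U_r)&=\tfrac12\big(\tr(U_\perp^\top MU_\perp)-k+\ln\det(U_\perp^\top HU_\perp)\big),\\
\J_\KL^\uparrow(U_r)&=\tfrac12\big(\tr(U_\perp^\top MU_\perp)-k-\ln\det(U_\perp^\top CU_\perp)\big).
\end{align*}
\end{theorem}

It is stated in~\cite{LCLMZ} for smooth positive densities. Theorem~\ref{thm:main} below recovers it for all regular measures.

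\begin{remark}
No continuous function of the mean, $C$ and $H$ is a better majorant, so an improvement must use further moments. This can be seen from Gaussian mixtures of the kind used in~\cite{ELS}. Given $m$ and $C\succeq H^{-1}\succ0$, let $c_1,\dots,c_d$ be the columns of $(C-H^{-1})^{1/2}$. Let $\Xi$ take each value $\pm\sqrt{d/\epsilon}\,c_i$ with probability $\epsilon/(2d)$, and be zero otherwise. Its Shannon entropy $\eta_\epsilon$ tends to zero with $\epsilon$. Adding $\Xi$ to an independent $\mathcal N(m,H^{-1})$ vector gives a measure $\pi_\epsilon$ with mean $m$, covariance $C$ and $H(\pi_\epsilon)\preceq H$. Conditioning on $\Xi$ lowers the entropy in \eqref{eq:chain} by at most $\eta_\epsilon$, so for this target
\[
0\le\J_\KL^\downarrow(U_r)-\Err(U_r)\le\eta_\epsilon+\frac12\ln\frac{\det(U_\perp^\top H(\pi_\epsilon)U_\perp)}{\det(U_\perp^\top HU_\perp)}\le\eta_\epsilon .
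\]
The case $r=0$ also shows that $H(\pi_\epsilon)\to H$.
\end{remark}

To describe the slack in the majorant, we add noise along the discarded directions. Let $W$ be a standard Brownian motion in $\R^k$, independent of $X\sim\pi$, and set
\[
R=U_\perp(U_\perp^\top HU_\perp)^{-1/2},\qquad X_t=X+RW_t .
\]
Let $p_t$ be the density of $X_t$, and let $\partial_i$ be the derivative along the $i$-th column of $R$. Define the partial score and its Fisher information by
\[
s_t=(\partial_i\ln p_t)_{i\le k},\qquad j(t)=\E\|s_t(X_t)\|^2 .
\]
The normalization of $R$ ensures that $\E[s_0(X)s_0(X)^\top]=I_k$. The next statement is a conditional form of de Bruijn's identity; see Appendix~\ref{app:heat}.

\begin{proposition}\label{prop:debruijn}
For every regular $\pi$,
\begin{equation}\label{eq:debruijn}
\Err(U_r)=\J_\KL^\downarrow(U_r)-\frac12\int_0^\infty\Big(\frac k{1+t}-j(t)\Big)\dd t .
\end{equation}
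\end{proposition}

\subsection{Improved bounds using weighted Fisher information}

A \emph{dictionary} is a finite-dimensional space $\F$ of smooth real functions on $\R^d$ that contains the constants and is closed under partial differentiation. Let $\phi$ be a basis of $\F$, written as a column vector. We call $\F$ \emph{admissible} if
\[
\E_\pi\big[\|\phi\|^2(1+\|X\|^2+\|\nabla\ln p\|^2)\big]<\infty .
\]
The main example is $\Pol_n$. Another is $\F_\xi=\operatorname{span}\{1,\cos\langle\xi,x\rangle,\sin\langle\xi,x\rangle\}$, which is admissible for every regular $\pi$. Let $\psi$ be a basis of the dictionary $\F^+$ spanned by products of elements of $\F$ with affine functions. Our bounds depend on $\pi$ only through
\begin{equation}\label{eq:diagnostic}
H_\F(\pi)=\E_\pi\big[(\phi\otimes\nabla\ln p)(\phi\otimes\nabla\ln p)^\top\big]\qquad\text{and}\qquad M_\F(\pi)=\E_\pi[\psi\psi^\top].
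\end{equation}
These matrices do not depend on $U_r$. For $\F=\Pol_0$ they contain exactly the mean, $M$ and $H$.

Identify each vector field $q\in\F^k$ with its vector of coefficients. Let $e_1,\dots,e_k\in\F^k$ be the constant coordinate fields, let $D_i$ be the matrix of $q\mapsto\partial_iq$, and define on symmetric matrices
\[
\Lop G=\frac12\sum_{i=1}^k\big((D_i^2)^\top G+2D_i^\top GD_i+GD_i^2\big).
\]
The symmetric matrices $\Phi_0$ and $G_0$ given by
\[
\Phi_0[q]=\E_\pi\|q(X)\|^2,\qquad G_0[q]=\E_\pi\Big[\langle q,s_0\rangle^2-\sum_{i,l\le k}\partial_i\partial_l(q_iq_l)\Big]
\]
can be read off from \eqref{eq:diagnostic}. We set $\Phi_t=e^{t\Lop}\Phi_0$ and solve the Riccati equation
\begin{equation}\label{eq:riccati}
\dot P_t=\Lop P_t-P_t\Phi_t^{-1}P_t,\qquad P_0=G_0 .
\end{equation}
The matrix $\Psi_t=\E[\psi(X_t)\psi(X_t)^\top]$ is obtained from $M_\F$ in the same way as $\Phi_t$ from $\Phi_0$, with $D_i$ acting on $\F^+$. It determines the vectors $b_{i,t}=\E[\partial_i\psi(X_t)]$. Define
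\[
j_\F^\downarrow(t)=\sum_{i=1}^kP_t[e_i],\qquad j_\F^\uparrow(t)=\sum_{i=1}^kb_{i,t}^\top\Psi_t^{-1}b_{i,t}.
\]
Neither function depends on the choice of the bases or of $U_\perp$. We prove the following inequalities in Appendix~\ref{app:control}.

\begin{proposition}[Fisher information bounds along the heat flow]\label{prop:fisher}
Let $\pi$ be regular and let $\F\subseteq\F'$ be admissible dictionaries. Then \eqref{eq:riccati} has a unique solution on $[0,\infty)$, and for all $t>0$,
\[
j_\F^\uparrow(t)\le j_{\F'}^\uparrow(t)\le j(t)\le j_{\F'}^\downarrow(t)\le j_\F^\downarrow(t)\le\frac k{1+t}.
\]
\end{proposition}

In view of \eqref{eq:debruijn} we define, for $\star\in\{\uparrow,\downarrow\}$,
\begin{equation}\label{eq:defJ}
\J_\F^\star(U_r)=\J_\KL^\downarrow(U_r)-\frac12\int_0^\infty\Big(\frac k{1+t}-j_\F^\star(t)\Big)\dd t ,
\end{equation}
and we use the subscript $n$ when $\F=\Pol_n$. For $r=0$, each majorant is a strengthening of the dimensional LSI. The proof of the next theorem is in Appendix~\ref{app:main}.

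\begin{theorem}\label{thm:main}
Let $\pi$ be regular and let $\F\subseteq\F'$ be admissible dictionaries. At every $U_r$,
\begin{equation}\label{eq:main}
\J_\KL^\uparrow\le\J_\F^\uparrow\le\J_{\F'}^\uparrow\le\Err\le\J_{\F'}^\downarrow\le\J_\F^\downarrow\le\J_\KL^\downarrow .
\end{equation}
The lowest level is given by $\J_0^\downarrow=\J_\KL^\downarrow$ and
\begin{equation}\label{eq:level0}
\J_0^\uparrow(U_r)=\tfrac12\big(\tr(U_\perp^\top MU_\perp)-k+\ln\det(U_\perp^\top C^{-1}U_\perp)\big).
\end{equation}
If $p>0$ and $\Err(U_r)<\J_\KL^\downarrow(U_r)$, then $\J_{\F_\xi}^\downarrow(U_r)<\J_\KL^\downarrow(U_r)$ for some $\xi\in\R^d$.
\end{theorem}

\begin{remark}
Formula \eqref{eq:level0} is the classical maximum entropy bound with a Schur complement; bounds of this form also appear in~\cite{DVZ}. It exceeds $\J_\KL^\uparrow(U_r)$ unless $U_r^\top CU_\perp=0$. For Gaussian targets $H=C^{-1}$, so both of our bounds are exact at every level.
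\end{remark}

\subsubsection{Example: a funnel}

Let $d=2$ and $U_1=(1,0)^\top$. Suppose that under $\pi$ the coordinate $x_1$ is standard Gaussian, and that $x_2$ given $x_1$ has law $\mathcal N(0,e^{-x_1})$. Then $H_{22}=e^{1/2}$, and \eqref{eq:chain} gives $\J_\KL^\downarrow(U_1)-\Err(U_1)=1/4$. For $\F=\operatorname{span}\{1,x_1\}$ we have $\Lop=0$, $\Phi_t=I_2$ and
\[
G_0=\E_\pi[e^{x_1-1/2}\phi\phi^\top]=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad P_t=(G_0^{-1}+tI_2)^{-1}.
\]
Hence $\J_\F^\downarrow=\J_\KL^\downarrow+\frac12(\ln G_0)_{11}$, and
\[
\J_\F^\downarrow(U_1)-\Err(U_1)=\frac14-\frac1{\sqrt5}\ln\frac{1+\sqrt5}2\approx0.035 .
\]
One extra weight removes about $86\%$ of the slack. By \eqref{eq:main}, $\J_1^\downarrow$ does at least as well.

\section{Convergence to the Exact KL Divergence}

\subsection{Uniform convergence for all smooth targets}

We call $\pi$ \emph{semi-log-concave} if $p(x)e^{-\beta\|x\|^2/2}$ is log-concave for some $\beta>0$. This allows multimodal targets. To cover the remaining cases, including heavy tails, we split $\pi$ with a cutoff of radius $\varrho$:
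\[
w(x)=\big(1-\|x\|^2/\varrho^2\big)_+^4,\qquad\delta=\E_\pi[1-w],\qquad\pi_{\rm in}=\frac{w\pi}{1-\delta},\qquad\pi_{\rm out}=\frac{(1-w)\pi}{\delta}.
\]
The matrices \eqref{eq:diagnostic} of $\pi_{\rm in}$ and $\pi_{\rm out}$ are again obtained by averaging known functions of $X$ and $\nabla\ln\ell(X)$ under $\pi$. Write $h_2(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. The following is proved in Appendix~\ref{app:convergence}.

\begin{theorem}\label{thm:convergence}
Let $\pi$ be regular.
\begin{enumerate}
\item[(i)] If $\pi$ is semi-log-concave and $\E_\pi[e^{c\|X\|}+\|\nabla\ln p\|^4]<\infty$ for some $c>0$, then $\J_n^\uparrow$ and $\J_n^\downarrow$ converge to $\Err$ uniformly in $U_r$.
\item[(ii)] Assume instead only that $p$ is positive and $C^2$. Then for all $\varrho$, $n$ and $U_r$,
\begin{multline}\label{eq:localized}
(1-\delta)\J_n^\uparrow(U_r;\pi_{\rm in})-h_2(\delta)\le\Err(U_r;\pi)\\
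\le(1-\delta)\J_n^\downarrow(U_r;\pi_{\rm in})+\delta\,\J_\KL^\downarrow(U_r;\pi_{\rm out}).
\end{multline}
The supremum over $U_r$ of the difference between the two bounds tends to zero as $n\to\infty$ and then $\varrho\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{A dimension-free rate}

The speed of convergence depends on the fluctuations of the Hessian, which we measure by
\[
\V(U_r)=\E_\pi\big\|H^{-1/2}\big(\nabla^2\ln\ell-\E_\pi[\nabla^2\ln\ell]\big)U_\perp(U_\perp^\top HU_\perp)^{-1/2}\big\|_\Fr^2 .
\]
For every $U_r$ this is at most $\V_0=\E_\pi\|H^{-1/2}(\nabla^2\ln\ell-\E_\pi[\nabla^2\ln\ell])H^{-1/2}\|_\Fr^2$. We prove the next theorem in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Let $\kappa,\lambda\ge1$. Suppose that $\pi$ is regular, that $\ln p$ is $C^2$, and that for some $V\in C^2(\R^d)$,
\begin{equation}\label{eq:hyp}
-\kappa H\preceq\nabla^2\ln p\preceq\kappa H,\qquad e^{-V}\le p\le\lambda e^{-V},\qquad\nabla^2V\succeq\kappa^{-1}H .
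\end{equation}
There is a constant $c_{\kappa,\lambda}$, depending only on $\kappa$ and $\lambda$, such that for all $n\ge0$ and all $U_r$,
\begin{equation}\label{eq:rate}
\J_n^\downarrow(U_r)-\J_n^\uparrow(U_r)\le\frac{c_{\kappa,\lambda}}{n+1}\,\V(U_r).
\end{equation}
One may take $c_{\kappa,1}=2\kappa^9$. In particular, every minimizer $U_r^{(n)}$ of $\J_n^\downarrow$ satisfies
\[
\Err(U_r^{(n)})\le\J_n^\downarrow(U_r^{(n)})\le\inf_{U_r}\Err(U_r)+\frac{c_{\kappa,\lambda}}{n+1}\,\V_0 .
\]
\end{theorem}

\begin{remark}
The constants $\kappa$ and $\lambda$ enter only the analysis, and are not needed to compute the bounds. If $0\preceq-\nabla^2\ln\ell\preceq\beta I_d$, as in logistic regression, then $I_d\preceq H\preceq(1+\beta)I_d$. Hence \eqref{eq:hyp} holds with $\lambda=1$ and $\kappa=1+\beta$, and $\V(U_r)\le\E_\pi\|(\nabla^2\ln\ell)U_\perp\|_\Fr^2$. The case $\lambda>1$ includes multimodal targets, but our constant is then exponential in $\lambda\kappa^2$.
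\end{remark}

The order in \eqref{eq:rate} is sharp for these bounds, as we show in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
There is a universal $c>0$ with the following property. For all $d\ge1$ and $n\ge0$, there are a target satisfying \eqref{eq:hyp} with $\lambda=1$ and $\kappa=2$, and features $U_{d-1}$, such that
\[
\J_n^\downarrow(U_{d-1})-\Err(U_{d-1})\ge\frac{c}{n+1}\,\V(U_{d-1})>0 .
\]
\end{proposition}

\appendix

\section{Derivation of the Functional Inequalities}

Complete $R$ to a square matrix with $[R',R]^\top H[R',R]=I_d$. We work in the coordinates $(y,z)\in\R^r\times\R^k$ defined by $x=R'y+Rz$. Thus $X=(Y,Z)$, $X_t=(Y,Z+W_t)$ and $\partial_i=\partial/\partial z_i$. Inside expectations and along paths, a function with subscript $t$ is evaluated at $X_t$.

\subsection{Identities along the heat flow}\label{app:heat}

\begin{proof}[Proof of Proposition~\ref{prop:debruijn}]
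The vector $U_r^\top X$ is an invertible linear function of $Y$, and $|\det(U_\perp^\top R)|=\det(U_\perp^\top HU_\perp)^{-1/2}$. Hence \eqref{eq:chain} becomes
\begin{equation}\label{eq:slack}
\J_\KL^\downarrow(U_r)-\Err(U_r)=h(Z\mid Y)-\tfrac k2\ln(2\pi e).
\end{equation}
De Bruijn's identity~\cite{Stam,Barron}, applied to the conditional laws of $Z$ and averaged over $Y$, gives $h(Z+W_T\mid Y)-h(Z\mid Y)=\frac12\int_0^Tj(t)\,\dd t$. Moreover,
\[
\tfrac k2\ln(2\pi eT)\le h(Z+W_T\mid Y)\le\tfrac12\ln\det\big(2\pi e(\Cov Z+TI_k)\big).
\]
So $h(Z+W_T\mid Y)-\frac k2\ln(2\pi e(1+T))\to0$, and \eqref{eq:debruijn} follows as $T\to\infty$.
\end{proof}

For almost every value $y$ of $Y$, the function $p(y,\cdot)$ belongs to $W^{1,1}(\R^k)$, and $p_t(y,\cdot)$ is a positive smooth solution of $\partial_tp_t=\frac12\Delta_zp_t$ for $t>0$. Put $K_t=-\nabla_z^2\ln p_t$. Differentiating the convolution gives
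\begin{equation}\label{eq:tweedie}
s_t(X_t)=\E[s_0(X)\mid X_t],\qquad K_t(X_t)=\frac1tI_k-\frac1{t^2}\Cov(W_t\mid X_t).
\end{equation}
In the first identity we may equally condition on $\sigma(X_u:u\ge t)$. As $t\downarrow0$, these $\sigma$-fields increase to one for which $X$ is measurable.

With $\Aop_t=\frac12\Delta_z+\langle s_t,\nabla_z\rangle$, direct differentiation shows that
\begin{equation}\label{eq:calculus}
\begin{gathered}
(\partial_t-\tfrac12\Delta_z)(p_tf)=p_t(\partial_t-\Aop_t)f,\qquad(\partial_t-\Aop_t)s_t=0,\\
(\partial_t-\Aop_t)(fg)=f(\partial_t-\Aop_t)g+g(\partial_t-\Aop_t)f-\langle\nabla_zf,\nabla_zg\rangle .
\end{gathered}
\end{equation}

Since a dictionary is closed under differentiation, $\phi(x+v)=\exp(\sum_lv_lB_l)\phi(x)$ for some commuting matrices $B_l$. Its elements are therefore analytic, it is invariant under translations, and
\begin{equation}\label{eq:growth}
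\|\phi(x+v)\|\le e^{c\|v\|}\|\phi(x)\| .
\end{equation}
Translation by $Rv$ acts on $\F^k$ as $\exp(\sum_iv_iD_i)$. It\^o's formula then gives $\Phi_t[q]=\E\|q(X_t)\|^2$. By analyticity, $\Phi_t\succ0$ and $\Psi_t\succ0$. For $q\in\F^k$ define the quadratic forms
\begin{gather*}
F_t[q]=\E\langle q(X_t),s_t\rangle^2,\qquad S_t[q]=\E\|K_tq(X_t)\|^2,\\
G_t[q]=F_t[q]-\E\sum_{i,l}\partial_i\partial_l(q_iq_l)(X_t).
\end{gather*}

\begin{lemma}\label{lem:evolution}
Let $\F$ be admissible. Then $F_t$ and $G_t$ are locally absolutely continuous on $[0,\infty)$, with
\[
\dot F_t=\Lop F_t-S_t,\qquad\dot G_t=\Lop G_t-S_t .
\]
For $t>0$ we have $G_t(q,a)=\E\langle a(X_t),K_tq(X_t)\rangle$.
\end{lemma}

\begin{proof}
By \eqref{eq:tweedie}, \eqref{eq:growth} and Jensen's inequality,
\begin{equation}\label{eq:domination}
\E\big[\|\phi(X_t)\|^2\|s_t\|^2\big]\le\E\big[\|\phi(X)\|^2\|s_0\|^2\big]\,\E e^{2c\|W_t\|}<\infty .
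\end{equation}
By \eqref{eq:calculus}, $(\partial_t-\frac12\Delta_z)(p_ts_ts_t^\top)=-p_tK_t^2$. Test this identity on $[\epsilon,T]$ against $\chi(z/\varrho)\,qq^\top$, where $\chi$ is a smooth, compactly supported, radially nonincreasing cutoff with $\chi(0)=1$. Let $\varrho\to\infty$. The terms containing derivatives of $\chi$ vanish by \eqref{eq:domination}. The term containing $K_t$ converges monotonically, and the others converge by dominated convergence. We obtain
\[
F_T[q]-F_\epsilon[q]=\int_\epsilon^T(\Lop F_t-S_t)[q]\,\dd t .
\]
As $\epsilon\downarrow0$, $\langle q(X_\epsilon),s_0(X)\rangle\to\langle q(X),s_0(X)\rangle$ in $L^2$ by \eqref{eq:growth}. Conditioning on $\sigma(X_u:u\ge\epsilon)$ and using martingale convergence gives $F_\epsilon[q]\to F_0[q]$. Since $S_t[q]\ge0$, it is integrable near zero, and the equation for $F_t$ follows.

The form $F_t-G_t$ solves the same linear equation as $\Phi_t$, which gives the equation for $G_t$. The last claim follows from $p_tK_t=p_ts_ts_t^\top-\nabla_z^2p_t$ and two integrations by parts. These are justified because, by \eqref{eq:growth}, the product of $\|\phi\|^2$ with any $z$-derivative of $p_t$ is integrable.
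\end{proof}

\subsection{A control representation of the Riccati equation}\label{app:control}

Fix $0\le t_0<T$ and let $\G_t=\sigma(W_u-W_t:t\le u\le T)$. In the reversed time $\tau=T-t$, this is the filtration of the Brownian motion $\overline W_\tau=W_T-W_{T-\tau}$. Note that $\G_t$ is independent of $(X,X_t)$.

An \emph{$\F$-control} is an $\F^k$-valued process $(a_t)_{t_0\le t\le T}$ that is progressively measurable for this filtration and has coefficients in $L^2(\dd t\otimes\dd\mathbb P)$. Given a control and $q\in\F^k$, put
\[
A_t=a_t(X_t),\qquad Q_t=q(X_T)-\int_t^TA_u\,\dd u .
\]
By translation invariance, $Q_t=q_t(X_t)$ for the $\G_t$-measurable field $q_t\in\F^k$ given by
\begin{equation}\label{eq:state}
q_t(x)=q\big(x+R(W_T-W_t)\big)-\int_t^Ta_u\big(x+R(W_u-W_t)\big)\dd u .
\end{equation}
The next lemma identifies $\Gamma_t=P_t-G_t$ with the smallest residual that an $\F$-control can achieve in the equation $\dot Q_t=K_tQ_t$. This equation is the linearization of the time-reversed diffusion, which is also central to~\cite{MS}. The proof is the completion of squares of linear-quadratic control~\cite{Wonham}.

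\begin{lemma}\label{lem:control}
Let $\F$ be admissible. The solution of \eqref{eq:riccati} exists on $[0,\infty)$, and
\begin{equation}\label{eq:control}
\Gamma_T[q]=\min_{\F\text{-controls}}\Big\{\E\,\Gamma_{t_0}[q_{t_0}]+\int_{t_0}^T\E\|A_t-K_tQ_t\|^2\dd t\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:apriori}
0\le\Gamma_T[q]\le\E\big\langle q(X_T),\,s_0(X)-s_T(X_T)\big\rangle^2 .
\end{equation}
\end{lemma}

\begin{proof}
First let $T$ lie in the maximal interval of existence of \eqref{eq:riccati}. By \eqref{eq:state}, the coefficients of $\bar q_\tau=q_{T-\tau}$ solve the linear equation
\[
\dd\bar q_\tau=\Big(\frac12\sum_iD_i^2\bar q_\tau-a_{T-\tau}\Big)\dd\tau+\sum_iD_i\bar q_\tau\,\dd\overline W^i_\tau,\qquad\bar q_0=q .
\]
Their supremum over $\tau$ is square integrable, so the stochastic integrals in It\^o's formula for $\bar q_\tau\bar q_\tau^\top$ have mean zero. For any deterministic, absolutely continuous, symmetric $\Omega_t$, we deduce
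\begin{equation}\label{eq:ito}
\Omega_T[q]-\E\,\Omega_{t_0}[q_{t_0}]=\int_{t_0}^T\E\big\{(\dot\Omega_t-\Lop\Omega_t)[q_t]+2\Omega_t(q_t,a_t)\big\}\dd t .
\end{equation}
Take $\Omega=\Gamma$. By Lemma~\ref{lem:evolution}, $\dot\Gamma_t-\Lop\Gamma_t=S_t-P_t\Phi_t^{-1}P_t$. The expression in braces is therefore
\[
\big(S_t[q_t]-2G_t(q_t,a_t)+\Phi_t[a_t]\big)-\Phi_t\big[a_t-\Phi_t^{-1}P_tq_t\big].
\]
As $(q_t,a_t)$ is independent of $X_t$, the first term has expectation $\E\|A_t-K_tQ_t\|^2$. The subtracted term is nonnegative, and it vanishes for the feedback $a_t=\Phi_t^{-1}P_tq_t$. This feedback is an $\F$-control, because it leads to a linear stochastic differential equation with continuous coefficients. This proves \eqref{eq:control}.

Now take $t_0=0$, where $\Gamma_0=0$. Then \eqref{eq:control} gives $\Gamma_T\succeq0$. The control $a=0$, together with \eqref{eq:ito} for $\Omega=F$, gives
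\[
\Gamma_T[q]\le\int_0^T\E\,S_t[q_t]\,\dd t=\E\langle q(X_T),s_0(X)\rangle^2-\E\langle q(X_T),s_T(X_T)\rangle^2 .
\]
By \eqref{eq:tweedie}, this is the upper bound in \eqref{eq:apriori}. By \eqref{eq:growth}, it is bounded for bounded $T$. Hence $P_t$ cannot blow up in finite time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Since $\sum_iG_t[e_i]=j(t)$, we have
\begin{equation}\label{eq:uppergap}
j_\F^\downarrow(t)-j(t)=\sum_i\Gamma_t[e_i]\ge0 .
\end{equation}
Enlarging $\F$ enlarges the set of controls in \eqref{eq:control} with $t_0=0$, so it decreases $j_\F^\downarrow$. For $\F=\Pol_0$ we have $\Lop=0$ and $\Phi_t=G_0=I_k$, so $P_t=I_k/(1+t)$.

Integration by parts gives $\E[\psi(X_t)s_{t,i}]=-b_{i,t}$. Thus $j_\F^\uparrow(t)$ is the squared norm of the orthogonal projection of $s_t$ onto $(\F^+)^k$ in $L^2(p_t)$, and
\begin{equation}\label{eq:lowergap}
j(t)-j_\F^\uparrow(t)=\min_{f\in(\F^+)^k}\E\|s_t-f(X_t)\|^2 .
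\end{equation}
The remaining inequalities follow.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Sigma=(R^\top C^{-1}R)^{-1}$. Since $X_t$ has covariance $C+tRR^\top$, the Woodbury identity gives
\begin{equation}\label{eq:j0}
j_0^\uparrow(t)=\tr\big(R^\top(C+tRR^\top)^{-1}R\big)=\tr(\Sigma+tI_k)^{-1}.
\end{equation}
The corresponding integral in \eqref{eq:defJ} equals
\[
\ln\det\Sigma=\ln\det(U_\perp^\top HU_\perp)-\ln\det(U_\perp^\top C^{-1}U_\perp),
\]
which proves \eqref{eq:level0}. By Proposition~\ref{prop:fisher}, all the integrals in \eqref{eq:defJ} are then finite. The Schur complement formula gives $(U_\perp^\top C^{-1}U_\perp)^{-1}\preceq U_\perp^\top CU_\perp$, so $\J_\KL^\uparrow\le\J_0^\uparrow$. The rest of \eqref{eq:main} follows from Propositions~\ref{prop:debruijn} and~\ref{prop:fisher}.

For the last claim, suppose that $\J_{\F_\xi}^\downarrow(U_r)=\J_\KL^\downarrow(U_r)$ for every $\xi$. By continuity, $j_{\F_\xi}^\downarrow(t)=k/(1+t)$ for all $t$. Differentiate at $t=0$. Since $(\Lop G_0)[e_i]=0$, we get $\sum_i(G_0\Phi_0^{-1}G_0)[e_i]=k$. As $G_0[e_i]=\Phi_0[e_i]=1$, this says that
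\[
\sum_i\Phi_0\big[\Phi_0^{-1}G_0e_i-e_i\big]=0 .
\]
Hence $G_0e_i=\Phi_0e_i$. In other words, $\E_\pi[fs_{0,i}s_{0,l}-\partial_i\partial_lf]=\delta_{il}\E_\pi f$ for all $f\in\F_\xi$ and all $\xi$. By Fourier inversion,
\[
p\,s_{0,i}s_{0,l}-\partial_i(p\,s_{0,l})=\delta_{il}\,p
\]
as distributions. For $\chi\in C_c^\infty$ we may test this against the $C^1$ function $\chi/p$, which yields $\int s_{0,l}\,\partial_i\chi=\delta_{il}\int\chi$. Thus $s_0+z$ depends only on $y$. The conditional laws of $Z$ are then Gaussian with covariance $I_k$, and \eqref{eq:slack} gives $\Err(U_r)=\J_\KL^\downarrow(U_r)$. \qed

\subsection{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

\begin{proof}[Proof of (i)]
Each $\Pol_n$ is admissible, by the Cauchy--Schwarz inequality. Polynomials are dense in $L^4(p_t)$. Indeed, suppose that $g\in L^{4/3}(p_t)$ annihilates them. Since $X_t$ has an exponential moment, the Fourier transform of $gp_t$ is analytic in a strip. All its derivatives vanish at zero, so $g=0$. In particular, \eqref{eq:lowergap} gives $j_n^\uparrow(t)\to j(t)$.

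Let $\Gamma^n$ be the form $\Gamma$ for $\Pol_n$. For a polynomial field $q$, let $\Gamma_t^\infty[q]$ be the decreasing limit of $\Gamma_t^n[q]$. We show that $\Gamma_t^\infty=0$ for all $t$.

\emph{Step 1: short intervals.} Let $\nu_t\ge0$ be the negative part of the smallest eigenvalue of $K_t(X_t)$. Call $[t_0,T]$ short if $\E\exp(16\int_{t_0}^T\nu_t\,\dd t)<\infty$. Put $\beta'=\beta\|R\|^2$. For $t\le1/(2\beta')$, the Brascamp--Lieb inequality~\cite{BrL} gives $\Cov(W_t\mid X_t)\preceq(t^{-1}-\beta')^{-1}I_k$. By \eqref{eq:tweedie}, $\nu_t\le2\beta'$, so $[0,1/(2\beta')]$ is short.

For every $t>0$, \eqref{eq:tweedie} also gives
\[
t\nu_t\le\E\big[\|W_t\|^2/t\mid X_t\big],\qquad\|K_t\|\le t^{-1}+\nu_t .
\]
So each moment of $K_t(X_t)$ is bounded for $t$ bounded away from zero. For $t_0>0$, Jensen's inequality yields
\[
\E\exp\Big(16\int_{t_0}^T\nu_t\,\dd t\Big)\le\E\exp\big(16\ln(T/t_0)\|W_1\|^2\big).
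\]
Hence $[t_0,e^{1/64}t_0]$ is short, and every bounded time interval is covered by finitely many short ones.

\emph{Step 2: nearly exact controls.} Let $[t_0,T]$ be short, let $q$ be a polynomial field, and let $\epsilon\in[t_0,T)$ be positive. Solve $\dot Q_t^*=K_tQ_t^*$ pathwise with $Q_T^*=q(X_T)$. Then $\|Q_t^*\|\le\|q(X_T)\|\exp(\int_t^T\nu_u\,\dd u)$, so $Q_t^*$ is bounded in $L^8$ on $(t_0,T]$. On $[\epsilon,T]$ the process $A_t^*=K_tQ_t^*$ is pathwise continuous and bounded in $L^6$. It is therefore continuous in $L^4$.

Take a fine partition $(u_m)$ of $[\epsilon,T]$. Each $A_{u_m}^*$ is measurable with respect to the independent pair $X_{u_m}$ and $\G_{u_m}$. So it can be approximated in $L^4$ by a finite sum $\sum_l\zeta_lf_l(X_{u_m})$, with polynomial fields $f_l$ and bounded $\G_{u_m}$-measurable scalars $\zeta_l$. For $t\in(u_{m-1},u_m]$ set
\[
a_t(x)=\sum_l\zeta_l\,f_l\big(x+R(W_{u_m}-W_t)\big).
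\]
This is a $\Pol_n$-control for all large $n$, and $\sup_t\|A_t-A_t^*\|_{L^4}$ can be made arbitrarily small. The same then holds for $\sup_t\|Q_t-Q_t^*\|_{L^4}$. Since
\[
A_t-K_tQ_t=(A_t-A_t^*)-K_t(Q_t-Q_t^*),
\]
H\"older's inequality makes $\int_\epsilon^T\E\|A_t-K_tQ_t\|^2\dd t$ arbitrarily small.

\emph{Step 3: propagation.} Suppose that $t_0=0$. By \eqref{eq:apriori} and independence,
\[
\E\,\Gamma_\epsilon^n[q_\epsilon]\le\|Q_\epsilon\|_{L^4}^2\,\|s_0(X)-s_\epsilon(X_\epsilon)\|_{L^4}^2 .
\]
Inserting the controls of Step 2 into \eqref{eq:control} on $[\epsilon,T]$ gives
\[
\Gamma_T^\infty[q]\le\|Q_\epsilon^*\|_{L^4}^2\,\|s_0(X)-s_\epsilon(X_\epsilon)\|_{L^4}^2 .
\]
The right-hand side tends to zero with $\epsilon$, by martingale convergence in $L^4$.

Suppose next that $t_0>0$ and $\Gamma_{t_0}^\infty=0$. Take $\epsilon=t_0$. For each fixed control, $\E\,\Gamma_{t_0}^n[q_{t_0}]\to0$ by dominated convergence. So \eqref{eq:control} and Step 2 again give $\Gamma_T^\infty[q]=0$. By Step 1 and induction, $\Gamma_t^\infty=0$ for all $t$. Then \eqref{eq:uppergap} gives $j_n^\downarrow(t)\to j(t)$.

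\emph{Step 4: uniformity.} The matrix $R$ ranges over the compact set $\{R^\top HR=I_k\}$. For fixed $n$ and $t$, the quantities $j_n^\uparrow(t)$ and $j_n^\downarrow(t)$ are continuous in $R$, by continuous dependence for differential equations. By \eqref{eq:j0}, both lie between $k/(\sigma+t)$ and $k/(1+t)$, where $\sigma$ bounds $\|\Sigma\|$ on this set. By dominated convergence, $\J_n^\uparrow$ and $\J_n^\downarrow$ are continuous, and their difference decreases to zero pointwise. Dini's theorem makes the convergence uniform.
\end{proof}

\begin{proof}[Proof of (ii)]
For $u=\|x\|^2/\varrho^2<1$ we have $\|\nabla w\|=8\sqrt u\,(1-u)^3/\varrho$ and $1-w\ge u$. Hence
\[
w\|\nabla\ln w\|^4\le(8/\varrho)^4,\qquad\|\nabla w\|^2\le64\varrho^{-2}(1-w).
\]
So $\pi_{\rm in}$ and $\pi_{\rm out}$ are regular, and $\delta\tr H(\pi_{\rm out})\le2\tr H(\pi)+128\varrho^{-2}$. The weight $w$ is log-concave and $\nabla^2\ln p$ is bounded on its compact support. Therefore $\pi_{\rm in}$ satisfies the assumptions of (i).

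Let $L$ be the label of the component in the mixture $\pi=(1-\delta)\pi_{\rm in}+\delta\pi_{\rm out}$. By \eqref{eq:chain}, the quantity
\[
(1-\delta)\Err(U_r;\pi_{\rm in})+\delta\,\Err(U_r;\pi_{\rm out})-\Err(U_r;\pi)
\]
is the conditional mutual information $I(U_\perp^\top X;L\mid U_r^\top X)$, which lies in $[0,h_2(\delta)]$. Together with Theorem~\ref{thm:main} and $\Err(U_r;\pi_{\rm out})\ge0$, this proves \eqref{eq:localized}.

By (i), as $n\to\infty$ the supremum of the gap in \eqref{eq:localized} has a limit of at most
\[
h_2(\delta)+\frac12\E_\pi\big[(1-w)\|X\|^2\big]+\frac{\delta d}2\ln\Big(1+\frac{2\tr H(\pi)+128\varrho^{-2}}\delta\Big).
\]
As $\varrho\to\infty$ we have $w\uparrow1$ and $\delta\to0$, so this expression tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We use the following result. A measure is $\alpha$-strongly log-concave if its density times $e^{\alpha\|x\|^2/2}$ is log-concave.

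\begin{theorem}[Theorem 1.1 in~\cite{BK}, after rescaling]\label{thm:BK}
If $\nu$ is an $\alpha$-strongly log-concave probability measure on $\R^d$, then for all $n\ge0$ and $f\in H^1(\nu)$,
\[
\min_{g\in\Pol_n}\int(f-g)^2\dd\nu\le\frac1{\alpha(n+1)}\int\|\nabla f\|^2\dd\nu .
\]
\end{theorem}

In this subsection $\nabla$ is the gradient in $(y,z)$. In these coordinates \eqref{eq:hyp} holds with $I_d$ in place of $H$. If $X$ had density proportional to $e^{-V}$, then $(Y,Z,W_t/\sqrt t)$ would be $\kappa^{-1}$-strongly log-concave. By Pr\'ekopa's theorem, so would its orthogonal projection $(Y,(Z+W_t)/\sqrt{1+t})$. The comparison $e^{-V}\le p\le\lambda e^{-V}$ is preserved by convolution. Hence Theorem~\ref{thm:BK} gives, for Lipschitz $f$,
\begin{equation}\label{eq:jackson}
\min_{g\in\Pol_n}\E(f-g)^2(X_t)\le\frac{\lambda\kappa}{n+1}\,\E\big[\|\nabla_yf\|^2+(1+t)\|\nabla_zf\|^2\big](X_t).
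\end{equation}

Let $E_z\in\R^{d\times k}$ be the embedding $z\mapsto(0,z)$, and put
\[
N_t=-\nabla\nabla_z^\top\ln p_t\in\R^{d\times k},\qquad\tN_t=N_t-\frac{E_z}{1+t},\qquad\tK_t=E_z^\top\tN_t=K_t-\frac{I_k}{1+t}.
\]
Integration by parts gives $\E N_0=E_z$, and so $\E\|\tN_0\|_\Fr^2=\V(U_r)$. We abbreviate this number to $\V$.

\begin{lemma}\label{lem:hessian}
There are $\Lambda\ge0$ and an integrable function $\eta\ge0$, depending only on $\kappa$ and $\lambda$, such that
\begin{equation}\label{eq:Kbounds}
\|\tK_t\|\le\frac\Lambda{(1+t)^2},\qquad\tK_t\succeq-\eta(t)I_k .
\end{equation}
Set $\gamma=\exp\int_0^\infty\eta$, $v(t)=\E\|\tN_t\|_\Fr^2$ and $\theta(t)^2=\E\|\nabla K_t\|_\Fr^2$. Then for all $t>0$,
\begin{equation}\label{eq:energy}
(1+t)^2v(t)+\int_0^t\Big((1+u)^2\theta(u)^2+2(1+u)\E\|\tK_u\|_\Fr^2\Big)\dd u\le\gamma^2\V .
\end{equation}
For $\lambda=1$ one may take $\Lambda=\kappa-1$ and $\gamma=\kappa$.
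\end{lemma}

\begin{proof}
By the Brascamp--Lieb inequality and the bounded perturbation principle~\cite[Ch.~4]{BGL}, the law of $Z$ given $X_t$ has Poincar\'e constant at most $\lambda\min(\kappa,t)$. The density $p$ and its first two derivatives have Gaussian decay, so we may differentiate the convolution to get
\begin{equation}\label{eq:N}
N_t(X_t)=\E[N_0(X)\mid X_t]-\Cov\big(\nabla\ln p(X),s_0(X)\mid X_t\big).
\end{equation}
The covariance has operator norm at most $\lambda\kappa^2t$. For $t\le1$ this gives $\|\tK_t\|\le3\lambda\kappa^2$. For $t\ge1$, \eqref{eq:tweedie} gives $\|\tK_t\|\le\lambda\kappa/t^2$. So \eqref{eq:Kbounds} holds with $\Lambda=12\lambda\kappa^2$ and $\eta(t)=\Lambda(1+t)^{-2}$.

If $\lambda=1$, the Cram\'er--Rao and Brascamp--Lieb inequalities place $\Cov(W_t\mid X_t)$ between $(t^{-1}+\kappa)^{-1}I_k$ and $(t^{-1}+\kappa^{-1})^{-1}I_k$. Then
\[
(\kappa+t)^{-1}I_k\preceq K_t\preceq(\kappa^{-1}+t)^{-1}I_k .
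\]
We may take $\Lambda=\kappa-1$ and $\eta(t)=(1+t)^{-1}-(\kappa+t)^{-1}$, whose integral is $\ln\kappa$.

For $l\ge1$, a $z$-derivative of order $l$ of $\nabla\ln p_t$ is $t^{-l}$ times a conditional joint cumulant of $\nabla\ln p(X)$ and $l$ coordinates of $Z$. These are Lipschitz functions of $Z$, and the Poincar\'e inequality bounds all their central moments. Thus $N_t$ and its $z$-derivatives are bounded in space, locally uniformly in $t>0$. They are also continuous, $s_t$ grows at most linearly, and $p_t$ has Gaussian decay. This justifies the differentiations and integrations by parts that follow.

Differentiating $\partial_t\ln p_t=\frac12\Delta_z\ln p_t+\frac12\|s_t\|^2$ twice gives $(\partial_t-\Aop_t)N_t=-N_tK_t$. Hence
\[
(\partial_t-\Aop_t)\tN_t=-\tN_tK_t-\frac{E_z\tK_t}{1+t}.
\]
The tensors $\nabla_zN_t$ and $\nabla K_t$ have the same entries. So \eqref{eq:calculus} yields
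\[
v'=-\theta^2-2\,\E\tr(\tN_tK_t\tN_t^\top)-\frac2{1+t}\E\|\tK_t\|_\Fr^2 .
\]
By \eqref{eq:Kbounds}, $\E\tr(\tN_tK_t\tN_t^\top)\ge((1+t)^{-1}-\eta)v$. Multiply by the integrating factor $(1+t)^2\exp(-2\int_0^t\eta)$, which is at least $(1+t)^2/\gamma^2$, and integrate from $\epsilon$ to $t$. By \eqref{eq:N} and Jensen's inequality, $\limsup_{\epsilon\downarrow0}v(\epsilon)\le\V$. This proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{The minorant.} Apply \eqref{eq:jackson} with degree $n+1$ to the components of $s_t+z/(1+t)$, whose gradients are the columns of $-\tN_t$. By \eqref{eq:lowergap} and \eqref{eq:energy},
\begin{equation}\label{eq:ratelower}
\Err-\J_n^\uparrow\le\frac{\lambda\kappa}{2(n+2)}\int_0^\infty\big(v(t)+t\,\E\|\tK_t\|_\Fr^2\big)\dd t\le\frac{3\lambda\kappa\gamma^2}{4(n+2)}\V .
\end{equation}

\emph{The majorant.} Define
\[
(\Top g)(t)=g(t)+\frac\Lambda{(1+t)^2}\int_t^\infty g(u)\,\dd u .
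\]
This operator has norm at most $1+\Lambda$ on $L^2((1+t)^2\dd t)$. Indeed, by the Cauchy--Schwarz inequality, $|\int_t^\infty g|$ is at most $(1+t)^{-1/2}$ times the norm of $g$.

Fix $T$. For $t\le u\le T$, let $\Theta(t,u)$ solve $\partial_t\Theta(t,u)=\tK_t(X_t)\Theta(t,u)$ with $\Theta(u,u)=I_k$. By \eqref{eq:Kbounds}, $\|\Theta(t,u)\|\le\exp\int_t^u\eta$. Regard
\[
B_t^*=\tK_t(X_t)\,\Theta(t,T)
\]
as a function of $X_t$, with the increments $(W_u-W_t)_{u\ge t}$ held fixed. For $t>0$ it is bounded and Lipschitz. By Duhamel's formula, its derivative along any coordinate of $(y,z)$ is
\[
\partial B_t^*=(\partial K_t)\Theta(t,T)-\tK_t\int_t^T\Theta(t,u)(\partial K_u)\Theta(u,T)\,\dd u .
\]
Minkowski's inequality gives $(\E\|\nabla B_t^*\|_\Fr^2)^{1/2}\le\gamma\,(\Top\theta)(t)$.

With the increments still fixed, let $B_t$ be the entrywise orthogonal projection of $B_t^*$ onto $\Pol_n$ in $L^2(p_t)$. Its coefficients are bounded on $(0,T]$ and progressively measurable for $(\G_t)$. By \eqref{eq:jackson} and independence, the error $\varepsilon_t=B_t-B_t^*$ satisfies
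\begin{equation}\label{eq:projection}
\E\|\varepsilon_t\|_\Fr^2\le\frac{\lambda\kappa\gamma^2}{n+1}(1+t)(\Top\theta)(t)^2 .
\end{equation}
Now put
\begin{equation}\label{eq:rescale}
\widehat Q_t=I_k-\int_t^TB_u\,\dd u,\qquad Q_t=\frac{1+t}{1+T}\widehat Q_t,\qquad A_t=\dot Q_t .
\end{equation}
By \eqref{eq:state}, each column of $A_t$ comes from a $\Pol_n$-control. Moreover $Q_T=I_k$. Since $\widehat Q_t-\Theta(t,T)=-\int_t^T\varepsilon_u\,\dd u$,
\[
A_t-K_tQ_t=\frac{1+t}{1+T}\big(B_t-\tK_t\widehat Q_t\big)=\frac{1+t}{1+T}\Big(\varepsilon_t+\tK_t\int_t^T\varepsilon_u\,\dd u\Big).
\]
Apply \eqref{eq:control} with $t_0=0$ to each column. Then use \eqref{eq:Kbounds} and the bound on $\Top$ for the function $(\E\|\varepsilon_t\|_\Fr^2)^{1/2}\mathbf 1_{t\le T}$. With \eqref{eq:uppergap} and \eqref{eq:projection}, we obtain
\begin{align*}
j_n^\downarrow(T)-j(T)&\le\frac{(1+\Lambda)^2}{(1+T)^2}\int_0^T(1+t)^2\,\E\|\varepsilon_t\|_\Fr^2\,\dd t\\
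&\le\frac{\lambda\kappa\gamma^2(1+\Lambda)^2}{(n+1)(1+T)^2}\int_0^T(1+t)^3(\Top\theta)(t)^2\,\dd t .
\end{align*}
Integrate over $T$, and use the bound on $\Top$ once more together with \eqref{eq:energy}:
\[
\J_n^\downarrow-\Err\le\frac{\lambda\kappa\gamma^2(1+\Lambda)^2}{2(n+1)}\int_0^\infty(1+t)^2(\Top\theta)(t)^2\,\dd t\le\frac{\lambda\kappa\gamma^4(1+\Lambda)^4}{2(n+1)}\V .
\]
Adding \eqref{eq:ratelower} proves \eqref{eq:rate} with $c_{\kappa,\lambda}=2\lambda\kappa\gamma^4(1+\Lambda)^4$. For $\lambda=1$ this equals $2\kappa^9$. Finally, for every $U_r$,
\[
\J_n^\downarrow(U_r^{(n)})\le\J_n^\downarrow(U_r)\le\Err(U_r)+\frac{c_{\kappa,\lambda}}{n+1}\V_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\omega^2=40(n+1)$ and $\ell(x)=1+\epsilon\sin(\omega x_d)$, and let $U_\perp$ be the last coordinate vector. We fix $n$ and let $\epsilon\to0$. Integration by parts gives $H=\operatorname{diag}(1,\dots,1,1+O(\epsilon^2))$. So \eqref{eq:hyp} holds with $\lambda=1$ and $\kappa=2$ for small $\epsilon$, and $0<\V\le(1+o(1))\epsilon^2\omega^4$.

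After adding Gaussian noise of variance $u=t/H_{dd}$, the last coordinate has density
\[
1+\epsilon\,e^{-\omega^2u/(2(1+u))}\sin\frac{\omega x_d}{1+u}
\]
with respect to $\mathcal N(0,1+u)$. Hence $\tK_t=O(\epsilon)$ uniformly in space for $t\le2$, and pointwise
\[
\epsilon^{-1}\tK_t\to g_t(z)=\frac{\omega^2}{(1+t)^2}\,e^{-\omega^2t/(2(1+t))}\sin\frac{\omega z}{1+t}.
\]

Let $T\in[1,2]$. Write the optimal control in \eqref{eq:control}, for $t_0=0$ and $q=1$, in the form \eqref{eq:rescale}. Then $B_t$ also comes from a $\Pol_n$-control, and
\[
j_n^\downarrow(T)-j(T)\ge\frac19\int_0^T\E(B_t-\tK_t\widehat Q_t)^2\,\dd t .
\]
Comparison with $B=0$ shows that the left-hand side is $O(\epsilon^2)$. It follows that $B=O(\epsilon)$ and $\tK(\widehat Q-1)=O(\epsilon^2)$ in $L^2(\dd t\otimes\dd\mathbb P)$. Given $\G_t$, the variable $B_t$ is a polynomial of degree at most $n$ in $X_t$. Therefore
\begin{equation}\label{eq:liminf}
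\liminf_{\epsilon\to0}\frac{j_n^\downarrow(T)-j(T)}{\epsilon^2}\ge\frac19\int_0^1\dist^2(g_t,\Pol_n)\,\dd t,
\end{equation}
where the distance is taken in $L^2$ of the limiting Gaussian law, under which $z\sim\mathcal N(0,1+t)$ is independent of $y$.

Put $\alpha=\omega^2/(1+t)$. The Hermite component of degree $l$ of $\sin(\omega z/(1+t))$ has squared norm $e^{-\alpha}\alpha^l/l!$ for odd $l$, and vanishes for even $l$. The squared distance from this function to $\Pol_n$ is thus the probability that a Poisson variable of mean $\alpha$ is odd and exceeds $n$. For $t\le1$ we have $\alpha\ge20(n+1)$, so by Chebyshev's inequality this probability is at least
\[
\frac{1-e^{-2\alpha}}2-\frac4\alpha\ge\frac14 .
\]
Restricting \eqref{eq:liminf} to $t\le\omega^{-2}$ bounds its right-hand side below by $\omega^2/(576e)$. Integrating over $T\in[1,2]$ with Fatou's lemma gives
\[
\liminf_{\epsilon\to0}\frac{\J_n^\downarrow-\Err}{\V}\ge\frac1{1152\,e\,\omega^2}.
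\]
Since $\omega^2=40(n+1)$, the claim holds for sufficiently small $\epsilon$. \qed

\end{document}
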